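# On the index policy for mixed populations of restless bandits

Claude

*Autonomous unpublished manuscript*

**Abstract**

Whittle's index is computed one project at a time, but the usual condition for asymptotic optimality of the index policy concerns a differential equation for the whole population. We identify the property of a single project that secures asymptotic optimality in mixed populations. Our projects evolve in continuous time on finitely many states, are irreducible under every policy, and are indexable with distinct indices. Call a project *firm* if, when the subsidy for passivity varies between two levels, it is never more likely to be active at the upper level than at the lower, whatever the past course of the subsidy. We prove that Whittle's conjecture holds for every mixture of finitely many firm types, in any proportions and with any budget. Conversely, any project that is not firm can be mixed with two firm types so that the conjecture fails in steady state. In each of these two types the action affects the transition rates in only one state, which has extreme index. All two-state projects are firm. So are birth-and-death projects whose index increases with the state and whose active action pushes the state down. If firmness holds with a uniform margin, and the sizes, rates, rewards and mixing constants are uniformly controlled, the loss per project is polynomially small even when all the projects differ.

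FLUID APPROXIMATION; GLOBAL ATTRACTOR; HETEROGENEOUS PROJECTS; METASTABILITY; WHITTLE INDEX

## 1. Mixed populations

In the restless bandit problem of Whittle (1988), exactly $m$ out of $n$ projects must be active at each moment, and the aim is to maximize the time-average reward. Whittle attached an index to each state of each project and proposed activating the $m$ projects of greatest index. He conjectured that this policy is asymptotically optimal when $n$ grows with $m/n$ and the proportions of the different types held fixed.

Weber and Weiss (1990) proved the conjecture for identical projects whose fluid approximation has a globally attracting equilibrium, and gave a counterexample with four states. They later showed that identical three-state projects always satisfy it (Weber and Weiss (1991)). Verloop (2016) extended the theorem to several types, and Gast, Gaujal and Yan (2023) obtained rates of convergence, in both cases assuming global attraction. That assumption has been verified for particular models, such as the many-server queue treated by Verloop. It can also be avoided by using other policies; see Hong et al. (2023), (2024), and, for projects that are all different, Zhang, Hong and Wang (2025) and Narasimha and Gast (2025).

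The merit of an index is that it can be assigned to a project without knowing its competitors. Global attraction lacks this merit, since it has to be examined again whenever the budget, the proportions or any one of the types is changed. We ask what must be added to indexability, for each project separately, to make the conjecture true.

A project has states $1,\dots,k$. Under the active action $a=1$ or the passive action $a=2$ it moves with generator $Q^a$ and earns reward at rate $g(x,a)$. Distributions are row vectors. When passivity receives a subsidy $\nu$, the optimal average reward $\gamma(\nu)$ satisfies

$$\gamma(\nu)=\max\{g(x,1)+Q^1f(x),\ \nu+g(x,2)+Q^2f(x)\}.\tag{1}$$

The project is *indexable*, with indices $\nu(x)$, if the passive action attains this maximum exactly when $\nu\ge\nu(x)$.

*Throughout the paper every project is irreducible under every stationary policy and is indexable, with $\nu(1)<\dots<\nu(k)$.*

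The index policy breaks ties between projects by a fixed order. Its average reward, that of an optimal policy, and Whittle's relaxed bound satisfy

$$R_{\rm ind}\le R_{\rm opt}\le R_{\rm rel}=\min_\nu\Big\{\sum_{l=1}^n\gamma_l(\nu)-\nu(n-m)\Big\}.\tag{2}$$

A *population* is specified by finitely many types $c$, their limiting proportions $w_c>0$, and the limit $\alpha\in(0,1)$ of $m/n$.

**Conjecture** (Whittle (1988)). $(R_{\rm rel}-R_{\rm ind})/n\to0$ as $n\to\infty$.

Theorem 1 of Weber and Weiss (1990), applied to each type, gives $(R_{\rm rel}-R_{\rm opt})/n\to0$. So the conjecture says precisely that the index policy is asymptotically optimal.

For $0\le h\le k$, *threshold $h$* is the policy that is passive in states $x\le h$ and active in the others. It is optimal for subsidies between $\nu(h)$ and $\nu(h+1)$, where $\nu(0)=-\infty$ and $\nu(k+1)=\infty$. Let $Q_h$ be its generator and $\pi_h$ its stationary distribution. Write $p(>h)=\sum_{x>h}p_x$ and $a_h=\pi_h(>h)$. Lemma 1 of Weber and Weiss (1990) shows that

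$$a_0>a_1>\dots>a_k.\tag{3}$$

Thus a higher subsidy means less activity in equilibrium. Our condition asks for the same thing out of equilibrium.

For $i\le j$, an *$[i,j]$-history* is a path of distributions $p(t)$, $-\infty<t\le0$, that satisfies $p'=pQ(t)$ for some measurable $Q(t)$ in the convex hull of $Q_i,\dots,Q_j$. Taking extremes over all such histories, put

$$U_{ij}=\sup p(0)(>j),\qquad L_{ij}=\inf p(0)(>i).$$

Then $U_{ij}\ge a_j$ and $L_{ij}\le a_i$, with equality when $i=j$.

**Definition.** A project is *firm* if $U_{ij}\le L_{ij}$ for all $0\le i<j\le k$. Its *margin* is $\min_{i<j}(L_{ij}-U_{ij})$. A project is *simple* if the action affects the transition rates out of at most one state, and this is the state of greatest or of least index.

**Theorem 1.** *The following properties of a project $P$ are equivalent.*

(a) *$P$ is firm.*

(b) *The conjecture holds for every population consisting of $P$ and finitely many firm types.*

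(c) *The conjecture holds for every population consisting of $P$ and two simple types.*

Hence there is a largest class that contains the simple projects and within which the conjecture holds for every mixture, and it is the class of firm projects.

Section 2 gives examples, and shows in particular that simple projects are firm, so that (b) implies (c). Section 3 proves that (a) implies (b), and gives a bound for finite $n$ that allows every project to be different. Section 4 proves that (c) implies (a).

## 2. Examples of firm projects

We write $\Lambda$ for an upper bound on the total rate out of any state.

**Lemma 1.** *For each project there is a $\chi>0$ such that, under every time-dependent randomized policy, all transition probabilities over unit time are at least $\chi$.*

*Proof.* Let $S$ be a non-empty proper set of states. Some state outside $S$ has a positive rate into $S$ under both actions, since otherwise some policy would make the complement of $S$ closed. Given $y$, we can therefore list the states, starting with $y$, so that each later state has a positive rate into the earlier ones under both actions. With probability bounded away from zero, the project makes only such jumps, reaches $y$, and stays there until time 1. ∎

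Moving one project at a time in this way shows that the system of $n$ projects is irreducible under the index policy. The lemma also shows that two solutions of $p'=pQ(t)$ approach each other in total variation by a factor $1-\chi$ in each unit of time. So if $Q(t)$ has lain in the convex hull of $Q_i,\dots,Q_j$ for the last $T$ units of time, $T$ an integer, then

$$p(>j)\le U_{ij}+(1-\chi)^T,\qquad p(>i)\ge L_{ij}-(1-\chi)^T.\tag{4}$$

In particular, $U_{ij}$ and $L_{ij}$ are determined to any accuracy by finite-horizon control problems for a single project.

**Lemma 2.** *A project is firm, with positive margin, in each of the following cases.*

(a) *The action affects the transition rates only out of states $1$ and $k$. This covers simple projects and all two-state projects.*

(b) *With its states in index order, the project is a birth-and-death process in which activity neither increases any birth rate nor decreases any death rate.*

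*Proof.* If $i=0$ then $L_{ij}=1$, and if $j=k$ then $U_{ij}=0$. In both cases $L_{ij}-U_{ij}\ge\chi$. So let $1\le i<j<k$. By (3) it suffices to show that $U_{ij}=a_j$ and $L_{ij}=a_i$. In case (a) this holds because $Q_i=\dots=Q_j$.

In case (b), put $v(t)=e^{-tQ_j}1_{>j}$ for $t\le0$. This vector is non-decreasing in the state, since birth-and-death processes are stochastically monotone. Hence $Q^1v\le Q^2v$, and along any $[i,j]$-history

$$(pv)'=p\,(Q(t)-Q_j)\,v\le0.$$

Letting $t\to-\infty$ gives $p(0)(>j)\le a_j$. The same argument with $e^{-tQ_i}1_{>i}$ gives $p(0)(>i)\ge a_i$. ∎

Birth-and-death projects are a standard model in queueing control; see Larrañaga, Ayesta and Verloop (2016).

The direction of the control in (b) matters. Consider three states, with transitions $1\to2$ and $3\to2$ at rate 1. From state 2 let the rates to states 1 and 3 be $(1,3)$ when active and $(3,1)$ when passive. Take $g(x,1)=x-2$ and $g(x,2)=0$. The advantage of activity in state 2 is

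$$-\nu+2\{\max(1,\nu)-\max(-1,\nu)\},$$

so the project is indexable with indices $-1,\frac23,1$. We have $\pi_1=(1,1,3)/5$ and $\pi_2=(3,1,1)/5$, whence $U_{12}\ge\frac35>\frac25\ge L_{12}$. This project satisfies the conjecture on its own, by Weber and Weiss (1991). By Theorem 1 it fails the conjecture in a mixture with two simple types.

## 3. Asymptotic optimality for firm projects

The index policy confronts every project with the same fluctuating cut-off. Total activity is the same when the cut-off is highest as when it is lowest, and firm projects cannot supply this unless the two levels coincide. When there is a positive margin, the observation gives a contraction, in the manner of a small-gain argument in control theory.

**Theorem 2.** *Consider any $n$ projects, each having at most $k$ states, rates bounded by $\Lambda$, rewards bounded in modulus by $G$, a constant at least $\chi$ in Lemma 1, and margin at least $\kappa>0$. There are constants $C,b>0$, depending only on $k,\Lambda,\chi,\kappa$, such that for every $m$*

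$$R_{\rm rel}-R_{\rm ind}\le CG\,n^{1-b}.$$

*Proof.* Rank the pairs (project, state) as $1,\dots,M$ in increasing priority, so that $M\le kn$. A cut-off $\theta\in[0,M]$ activates rank $r$ with probability $\min\{1,(r-\theta)^+\}$.

In the fluid system each project $l$ has a distribution $p_l(t)$, and the cut-off $\theta(t)$ is chosen to make the total expected activity equal to $m$. This defines a Lipschitz differential equation. At any fixed time the total activity is a non-increasing, 1-Lipschitz function of the cut-off.

Put $\lambda=1-\kappa/(8k)$. Choose an integer $T$ so large that $\omega=(1-\chi)^T$ satisfies $0\le\omega/(\lambda-\omega)\le\kappa/(8k)$. We construct nested intervals $[\theta_s^-,\theta_s^+]$, with integer ends and lengths $\Delta_s\le kn\lambda^s$, such that the $s$th interval contains $\theta(t)$ for all $t\ge sT$. The first is $[0,M]$, and the construction continues as long as $\kappa n\lambda^s\ge4$.

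The $s$th interval confines each project to a range $[i,j]$ of thresholds. Let $\bar U$ and $\bar L$ be the sums of the corresponding $U_{ij}$ and $L_{ij}$. At least $\Delta_s/k$ projects have $i<j$, so

$$\bar L-\bar U\ge\kappa\Delta_s/k.$$

For $0\le q\le s$, at most $kn\lambda^{q-1}$ projects acquired their present range at stage $q$. For $t\ge(s+1)T$, the errors in (4) therefore add up to at most

$$e_s=\sum_{q=0}^s kn\lambda^{q-1}\omega^{s+1-q}\le\kappa n\lambda^s/8.$$

At these times the activity at cut-off $\theta_s^+$ would be at most $\bar U+e_s$, and that at cut-off $\theta_s^-$ would be at least $\bar L-e_s$. One of $m-\bar U$ and $\bar L-m$ is at least $\kappa\Delta_s/(2k)$. By the Lipschitz property we may move the corresponding end inwards so that

$$\Delta_{s+1}\le\{1-\kappa/(2k)\}\Delta_s+e_s+1\le kn\lambda^{s+1}.$$

This completes the construction.

Now take $t=(s+1)T$, and compare each project with its stationary behaviour under the fixed cut-off $\theta_s^+$. The total variation distances between the state-action distributions add up to at most $\Delta_s+e_s$. The fixed cut-off is optimal for a common subsidy $\nu$, which can be taken equal to one of the indices. Each index has modulus at most $2G/\kappa$, because thresholds $x-1$ and $x$ are both optimal at $\nu(x)$ and $a_{x-1}-a_x\ge\kappa$. Using this $\nu$ in (2) shows that the fluid reward at time $t$ is at least

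$$R_{\rm rel}-2G(1+1/\kappa)(\Delta_s+e_s).\tag{5}$$

It remains to compare the actual system $X$ with the fluid system started from the same state. Let $Y$ consist of independent projects controlled by the deterministic cut-off $\theta(t)$. The total activity $m_Y$ of these projects has mean $m$ and variance at most $n$. Couple $X$ and $Y$ project by project, and let $D$ be the number of projects whose states differ.

The actions that the cut-off $\theta(t)$ would take in $X$ differ from those taken in $Y$ by at most $D$ in total. They differ from those of the index policy by at most $D+|m_Y-m|$, since both are cut-off rules for the same ranking. Thus

$$\frac{d}{dt}ED\le2\Lambda(2ED+\sqrt n).$$

The expected rewards of $X$ and $Y$ at time $t$ consequently differ by $O(Ge^{4\Lambda t}\sqrt n)$, uniformly in the initial state.

Start $X$ in equilibrium, and take $s=\lfloor b_0\log n\rfloor$, with $b_0>0$ so small that $e^{4\Lambda Ts}\le n^{1/4}$ and $\lambda^s\ge n^{-1/4}$. The theorem follows from (5) for large $n$, and for the remaining $n$ by increasing $C$. ∎

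For Theorem 1 we must also allow the margin to be zero. For a population with finitely many types, let $z_{c,x}$ be the proportion of projects that have type $c$ and state $x$. The *fluid equation* is

$$z_c'=z_c^1Q_c^1+z_c^2Q_c^2,\tag{6}$$

where $z^1$ is the mass $\alpha$ of highest priority and $z^2=z-z^1$. The right side is Lipschitz. So the proportions in the actual system converge to solutions of (6) on bounded time intervals (Kurtz (1970)), and every weak limit of their stationary laws is invariant under (6).

**Theorem 3.** *For a population of firm types, all solutions of (6) converge to the same point, and the conjecture holds.*

*Proof.* We give the projects permanent labels $\xi$, uniform on $[0,1]$ within each type, and use the labels to break ties. Fixed labels also appear in the ID policy of Hong et al. (2024); here they do not change the aggregate dynamics.

Rank the pairs $(c,x)$ as $r(c,x)=1,\dots,M$, and call $r(c,x)-1+\xi$ the *key* of a project. Let $p_c(t,\xi)$ be the distribution of a project of type $c$ and label $\xi$, and let $F(t,\cdot)$ be the resulting density of keys. Activate the keys above $\theta(t)$, where $\int_{\theta(t)}^MF=\alpha$. A project then uses the threshold

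$$h_c(\theta,\xi)=\#\{x:r(c,x)-1+\xi\le\theta\}.$$

For two densities $F,\tilde F$ with cut-offs $\theta,\tilde\theta$,

$$\|F1_{>\theta}-\tilde F1_{>\tilde\theta}\|_1\le\|F-\tilde F\|_1+\Big|\int_\theta^M\tilde F-\alpha\Big|\le2\|F-\tilde F\|_1 .$$

The labelled dynamics are therefore well posed in $L^1$, by Picard iteration. Integrating over labels gives a solution of (6), and every solution arises in this way. For $t\ge1$ the density $F$ is bounded below, by Lemma 1, and so $\theta(t)$ is Lipschitz.

Put

$$\bar a(\theta)=\sum_cw_c\int_0^1a^c_{h_c(\theta,\xi)}\,d\xi.$$

This function is strictly decreasing, by (3). Let $\theta^-$ and $\theta^+$ be the lower and upper limits of $\theta(t)$ as $t\to\infty$. We shall prove that

$$\bar a(\theta^+)=\alpha=\bar a(\theta^-).\tag{7}$$

Write $i=h_c(\theta^-,\xi)$ and $j=h_c(\theta^+,\xi)$, and let $\bar U,\bar L$ be the averages of $U^c_{ij},L^c_{ij}$ over types and labels. Choose $t_q\to\infty$ such that $\theta(t_q+\cdot)$ converges locally uniformly on $(-\infty,0]$ to a function $\psi$ with $\psi(0)=\theta^+$.

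For almost every $\xi$ we have $\psi(t)\notin\xi+\mathbb Z$ at $t=0$ and at almost every other $t$. For these labels the thresholds converge almost everywhere. By Lemma 1, $p_c(t_q+\cdot,\xi)$ then converges to the $[i,j]$-history $\tilde p_c(\cdot,\xi)$ driven by $\psi$. The budget constraint gives

$$\alpha=\sum_cw_c\int\tilde p_c(0,\xi)(>j)\,d\xi\le\bar U.$$

Symmetrically, $\alpha\ge\bar L$. Firmness gives $\bar U\le\bar L$. Hence almost every $\tilde p_c(\cdot,\xi)$ attains the supremum $U^c_{ij}$.

Fix a type. Let $I$ be one of the open intervals into which the fractional parts of $\inf\psi$ and $\theta^+$ divide $(0,1)$. Both $j$ and $i'=h_c(\inf\psi,\xi)\ge i$ are constant on $I$. Let $p(t)$ be the average of $\tilde p_c(t,\xi)$ over $I$, and let $u_x(t)$ be the active fraction of its mass in state $x$.

For $i'<x\le j$, the intervals $I_x=r(c,x)-1+I$ are disjoint and lie in $(\inf\psi,\theta^+)$. We have $0<u_x(t)<1$ exactly when $\psi(t)\in I_x$, and then the states below $x$ are passive and those above are active. So $p$ is an $[i',j]$-history, and it attains $U_{i'j}$.

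We now use the first-order condition of Pontryagin's principle. Let $v$ solve $-v'=Q(t)v$ with $v(0)=1_{>j}$, where $Q(t)$ drives $p$. Put $D_xv=(Q^1v-Q^2v)(x)$. Adding a small constant $\epsilon$ to $u_x$, on a compact time interval on which $\psi\in I_x$, changes $p(0)(>j)$ by $\epsilon\int p_xD_xv\,dt+O(\epsilon^2)$. Both signs of $\epsilon$ are admissible, so

$$D_xv(t)=0\quad\text{whenever }\psi(t)\in I_x.\tag{8}$$

Let $v^0(t)=e^{-tQ_j}1_{>j}$. We claim that $D_xv^0\equiv0$ for $i'<x\le j$, and argue by downward induction on $x$. Let $t_x<0$ be the last time at which $\psi$ is at the midpoint of $I_x$. On $[t_x,0]$ the states below $x$ are passive, and $u_xD_xv=0$ by (8). On this interval, therefore,

$$-v'=Q_jv+\sum_{x<y\le j}u_y\,(D_yv)\,1_{\{y\}}.$$

By the inductive hypothesis $v^0$ solves the same linear equation, so $v=v^0$ there. Now (8) makes $D_xv^0$ vanish on an interval just after $t_x$. Being analytic, it vanishes identically, which proves the claim.

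It follows that $v=v^0$ for all $t\le0$. Thus $p(0)(>j)=p(t)v^0(t)$, and this tends to $a_j$ as $t\to-\infty$. Summing over types and intervals gives the first equality in (7). The second follows by exchanging the two actions and reversing the order of the states.

By (7), $\theta(t)$ tends to the unique root $\theta^*$ of $\bar a(\theta)=\alpha$. Almost every label eventually uses a fixed threshold, so $z(t)$ tends to a point $z^*$ that does not depend on $z(0)$. All the limiting thresholds are optimal for the subsidy equal to the index of rank $\lceil\theta^*\rceil$, and together they meet the budget. The reward at $z^*$ is thus $\lim R_{\rm rel}/n$. Finally, the only invariant law of (6) is the point mass at $z^*$, and the reward is continuous in $z$. This proves the conjecture. ∎

## 4. Suboptimality when a project is not firm

**Theorem 4.** *Suppose $P$ is not firm. There are simple projects $A$ and $B$, an integer $w$ and a rational $\beta\in(0,1)$ with the following property. For $n$ copies of $P$, $wn$ copies each of $A$ and $B$, and $m=(w+\beta)n$,*

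$$\liminf\,(R_{\rm rel}-R_{\rm ind})/n>0$$

*as $n\to\infty$ through values for which $m$ is an integer.*

The projects $A$ and $B$ will be clocks. When they run together, they drive the copies of $P$ through a history that violates firmness. The violation allows each type of clock to hold up the other briefly, and this keeps the clocks together. As in the example of Weber and Weiss (1990), the action merely changes the speed at which one state is left.

An oscillating solution of (6) would not by itself settle the steady state, since the equilibrium may also be stable. Following the approach of Freidlin and Wentzell (1984), we show that leaving the oscillation is exponentially less likely than entering it. We first describe the construction and then prove four lemmas.

*The schedule.* Let $\nu(x)$, $Q_h$ and $\Lambda$ refer to $P$. Fix $i<j$ with $U_{ij}>L_{ij}$; necessarily $1\le i<j<k$. Choose a rational $\beta$ and a number $\mu>0$ with

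$$L_{ij}+5\mu<\beta<U_{ij}-5\mu.$$

Convex combinations of generators can be approximated by rapid switching. Together with Lemma 1, this gives an integer $\tau\ge4$ and a $2\tau$-periodic step function $h(\cdot)$, with values in $\{i,\dots,j\}$, such that solutions of $p'=pQ_{h(t)}$ satisfy

$$\begin{aligned}p(0)(>j)&>\beta+4\mu&&\text{for every choice of }p(-\tau/2),\\ p(\tau)(>i)&<\beta-4\mu&&\text{for every choice of }p(\tau/2).\end{aligned}\tag{9}$$

Fix an integer $w\ge24\Lambda+8$.

*The clocks.* These depend on small rationals $0<d<W$, a large multiple $N$ of their denominators, and a large number $K$.

A clock has a *position* in $N^{-1}\mathbb Z$ modulo $2\tau$, which advances by $1/N$ at rate $N$. It also has a *flag*, which is lowered at the points of a Poisson process of rate 1. We call these points *signals*. The two types differ as follows.

| | Gate | Fast action | Reset position | Window |
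|---|---|---|---|---|
| $A$ | $0$ | active | $\tau-W$ | $[\tau-3W,\tau+d)$ |
| $B$ | $\tau$ | passive | $-W$ | $[-3W,d)$ |

On reaching its gate position, a clock enters a single extra state, the *gate*. It leaves this state at rate $K+1/K$ under the fast action and at rate $1/K$ under the other action. It then continues from the same position with its flag raised. The flag is also raised on arrival at the reset position. A state is *blocking* if its position is in the window and its flag is raised. States other than gates and blocking states are *ordinary*. Each clock is irreducible under every policy.

For $i\le h\le j$, choose a closed interval $H_h$ of positive length inside $(\nu(h),\nu(h+1))$. An ordinary state at position $x$ is to have its index in $H_{h(x)}$. All indices are to be distinct, and the remaining ones are ordered by

$$\begin{gathered}\nu(i)<\text{blocking states of }A<\text{gate of }B<H_i,\\ H_j<\text{gate of }A<\text{blocking states of }B<\nu(j+1).\end{gathered}\tag{10}$$

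**Lemma 3.** *Rewards can be chosen so that the clocks are indexable with these indices, and hence simple. At any subsidy other than the index of the gate, only one action attains the maximum in (1) at the gate.*

*Proof.* Away from the gate, the index is $g(x,1)-g(x,2)$ and can be prescribed. At the gate let $K_1,K_2$ be the two exit rates and $g_1,g_2$ the two rewards. By (1), the better action is determined by the sign of

$$\{g_1-\gamma(\nu)\}/K_1-\{g_2+\nu-\gamma(\nu)\}/K_2.$$

This is strictly decreasing in $\nu$, because $\gamma(\nu)$ and $\nu-\gamma(\nu)$ are non-decreasing and have sum $\nu$. To place its zero at $\nu_0$, let $\gamma_0$ be the optimal average reward at subsidy $\nu_0$ when the gate is bypassed. Set $g_1=g_2+\nu_0=\gamma_0$. Then $\gamma(\nu_0)=\gamma_0$, and the expression vanishes at $\nu_0$. ∎

The *mass* of a set of projects is their number divided by $n$. Let $Z(t)$ be the empirical distribution of the copies of $P$, and let $b_A,b_B$ be the masses of blocking clocks. By (10), the mass of fast action available at the two gates is the positive part of

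$$\sigma_A=w-b_B+\beta-Z(>j),\qquad\sigma_B=w-b_A+Z(>i)-\beta.\tag{11}$$

Given a small $\delta\in(0,1)$, call a gate *shut* when its $\sigma$ is at most 0 and *open* when its $\sigma$ is at least $\delta$. In particular,

$$\text{a gate is open whenever the other type has blocking mass at most }w/2+1.\tag{12}$$

The law of the numbers in each state is unchanged if the projects in a state share the available effort equally. We may therefore construct each clock from its signals and three further independent ingredients.

* A Poisson process $\Pi$ of rate $N$ gives its steps, and runs only while the clock is outside the gate.
* A Poisson process of *leaks*, of rate $1/K$, releases it from the gate unconditionally.
* Unit exponentials $E_1,E_2,\dots$ govern its successive visits to the gate. Visit $q$ ends, unless there is an earlier leak, when $K\int u\,dt$ reaches $E_q$. Here $u$ is the fraction of clocks in the gate that receive the fast action.

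Without leaks, a clock never leaves a shut gate. On visit $q$ it spends at most $wE_q/(K\delta)$ in an open gate.

Let $\mathcal M$ be the martingale part of $Z$. Its jumps have size $O(1/n)$ and total rate at most $\Lambda n$. For any $\zeta>0$, the conditional probability that it varies by more than $\zeta$ over the next $\tau$ units of time is therefore exponentially small in $n$. The exponent does not depend on the clocks, and the bound remains valid if we condition on all their ingredients and signals.

**Lemma 4.** *There are $\zeta>0$ and a rational $W>0$, with $16wW\le\mu$, such that the following holds for all $d,N,K$, every integer $r$ and every time $t_0\ge\tau/2$. Suppose that:*

(i) *for $t_0-\tau/2\le t\le t_0-7W$, all clocks except a mass of at most 1 have positions within $3W$ of $r\tau+t-t_0$;*

(ii) *$\mathcal M$ varies by at most $\zeta$ on $[t_0-\tau/2,t_0+\tau/2]$.*

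*Then for $|t-t_0|\le4W$ we have $Z(t)(>j)\ge\beta+2\mu$ if $r$ is even, and $Z(t)(>i)\le\beta-2\mu$ if $r$ is odd.*

*Proof.* At all times in $[t_0-\tau/2,t_0+4W]$, apart from a set of measure $O(W)$, a mass of at least $2w-1$ has indices in $H_h$, where $h=h(r\tau+t-t_0)$. This exceeds both the total active mass and the total passive mass. So at these times the copies of $P$ use threshold $h$. By Gronwall's inequality, $Z$ is within $O(W+\zeta)$ of the corresponding solution in (9). That solution changes by $O(W)$ in time $4W$. The implied constants depend only on $P$ and the schedule. ∎

Fix these $W$ and $\zeta$, and put $s=W/10$. We use two sets of states of the whole system.

* $\mathcal E$: for each type of clock, every arc of positions of length $y$ carries a mass of at most $w\{y/(2\tau)+1/20\}$.
* $\mathcal S$: all clocks, except a mass of at most $\varepsilon$, have positions within $s$ of $\tau/2$.

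**Lemma 5.** *There is a constant $c_1$, depending only on $\tau,w,W$, with the following property. Let $d\le s/2$, $\delta$ and $\varepsilon$ be given. If $N$, then $K$, and then $n$ are sufficiently large, the probability of reaching $\mathcal S$ by time $3N$ is at least $e^{-c_1n}$ from every state in $\mathcal E$.*

*Proof.* Lift the positions $x(t)$ to the real line. We steer $t-x(t)$ for each clock along a planned path $y(t)$.

Give the $B$-clocks the target 0 and the $A$-clocks the target $-\tau$. Choose the lifts so that $y(0)=-x(0)$ is within $\tau$ of the target. On $[0,N]$ let $y$ move linearly to the target. For the $A$-clocks let it then move linearly to $-2W$ on $[N,2N]$. Otherwise $y$ is constant.

Require of every clock that

$$|x(0)+\Pi(t)/N-t+y(t)|\le s/10\qquad(0\le t\le3N).$$

As $N\to\infty$, the process $\Pi(Nu)/N-Nu$, $0\le u\le3$, converges weakly to Brownian motion. The functions $y(0)-y(Nu)$ are $\tau$-Lipschitz and vanish at 0, so they lie in a compact set. Every tube about such a function has positive Wiener measure. Taking a finite $s/20$-net shows that, for large $N$, the requirement has probability at least some $p_0>0$ depending only on $\tau$ and $s$.

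Require also that the clock has no leak before time $3N$, and that $E_q\le\sqrt K$ for $q\le3N$. For large $K$ this has probability at least $\frac12$, and it limits the clock's total time in open gates to $s/20$.

Let $t^*$ be the least multiple of $2\tau$ exceeding $2N+2\tau$. Require finally that:

* at least half the $B$-clocks are signalled in each interval $[q,q+1]$, $q$ an integer, up to time $t^*-2\tau$;
* no $B$-clock is signalled in $(t^*-2\tau,t^*+\tau]$;
* condition (ii) of Lemma 4 holds with $t_0=t^*$.

For large $n$, all the requirements hold together with probability at least $\frac14(p_0/2)^{2wn}e^{-3\tau wn}$. It suffices to show that they lead to $\mathcal S$.

As long as clocks have occupied only open gates, each position is within $s/5$ of $t-y(t)$. We check that this continues until the $A$-clocks reach their gate near time $t^*-2W$.

For $t\le3N/4$, the planned positions of each type are obtained from the initial ones by a rotation and a scaling by a factor between $\frac14$ and 1. The clocks in the window thus come from at most two arcs, of total length at most $16W$. Their mass is at most $w/2$, and both gates are open by (12).

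For $3N/4\le t\le N$, every $y(t)$ is within $\tau/4$ of its target. When a clock is in its gate, no clock of the other type is then in its window. For $t\ge N$ the same remains true whenever a $B$-clock is in its gate.

When an $A$-clock is in its gate at a time $t\ge N$, the $B$-clocks lie within $s$ of each other in the arc $[-\tau-s,-2W+s]$. If any is in its window, then all left their gate more than three time units earlier, and none has since reached the reset position. Before the passage near $t^*-2W$, at least half therefore have their flags down, and the gate is open by (12).

At the passage near $t^*-2W$ all their flags are up. By Lemma 4 and (11), the gate of $A$ is shut from time $t^*-3W+s/5$ until time $t^*+d-s/5$. It is open after time $t^*+d+s/5$. All the $A$-clocks arrive while it is shut, and so they leave within $s/4$ of time $t^*+d$. At time $t^*+\tau/2$ every clock is within $d+s/4+s/5<s$ of position $\tau/2$. ∎

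The constant $c_1$ does not depend on $d$. We now use the freedom to make $d$ small.

**Lemma 6.** *There are $d\le s/2$, $\delta$, $\varepsilon\le\frac12$ and $T$ with the following property. For all sufficiently large $N$, $K$ and $n$, and from every state in $\mathcal S$, the probability that the system is not in $\mathcal S$ at any time in $[1,T]$ is at most $e^{-(c_1+1)n}$.*

*Proof.* Put $t_r=r(\tau+d)-\tau/2$, and call the interval $[t_r-\tau/2,t_r+\tau/2]$ *round $r$*, for $r\ge1$. In even rounds we call the $A$-clocks *travellers* and the $B$-clocks *keepers*. In odd rounds the roles are exchanged. The gate of a round is that of its travellers.

*Choice of constants.* Call round $r$ *good* if condition (ii) of Lemma 4 holds with $t_0=t_r$, and at most mass $\mu$ of keepers is signalled during $[t_r-4W,t_r+4W]$. Given the past, a round fails to be good with probability at most $e^{-c_2n}$ for large $n$, where $c_2>0$ does not depend on $d,N,K$.

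Choose an integer $J$ with $Jc_2>c_1+2$, and a rational $d>0$ with $(2J+3)d\le s$. Put $\delta=d/10$ and $\varepsilon=\delta/4$. Note that $2\varepsilon<\mu$.

Divide time into cells of length $\delta$. Call a good round *perfect* if it also has the following properties.

* At least half the keepers are signalled in its first unit of time.
* In each cell meeting $[t_r-W,t_r+W]$, the copies of $P$ make at most $2\Lambda\delta n$ transitions.
* If at the start of such a cell the blocking keepers have mass at least $w/2$, then at least mass $w\delta/4$ of them is signalled during the cell.

By binomial and Poisson tail bounds, a round fails to be perfect with conditional probability at most $e^{-c_3n}$, where $c_3>0$ does not depend on $N,K$. Choose an integer $J'$ with $J'c_3>c_1+2$. Put

$$R=\lceil10\tau/d\rceil,\qquad R'=(J'+1)(R+1),\qquad T=(R'+2)(\tau+d).$$

Outside an event of probability at most $2^{R'+1}e^{-(c_1+2)n}$, at most $J$ of the first $R'$ rounds fail to be good, and some $R$ consecutive ones are perfect.

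Let $\eta>0$ be small. Call a clock *regular* if $|\Pi(t)/N-t|\le\eta$ for $t\le T$, if it has no leak before time $T$, and if $E_q\le\sqrt K$ for $q\le T$. Clocks are irregular independently, with a probability $p_1$ that tends to 0 as $N,K\to\infty$. So the irregular mass exceeds $\varepsilon$ with probability at most

$$2^{2wn}p_1^{\varepsilon n}\le e^{-(c_1+2)n}.$$

For large $K$, a regular clock spends a total time of at most $\eta$ in open gates up to time $T$.

We exclude these exceptional events and show that the system returns to $\mathcal S$. The rest of the argument is deterministic. We write $\lesssim$ and $\gtrsim$ for inequalities that hold up to a constant multiple of $T\eta$. Since $\eta$ is chosen after $T$, we can and do make all such errors much smaller than $\delta$.

*The clocks stay together.* Lift positions to the real line. Define the *lateness* $\ell(t)$ of a clock as $-x(0)$ plus the time it has spent in the gate. Lateness never decreases, and for a regular clock

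$$|x(t)-t+\ell(t)|\le\eta.$$

The *core* consists of the regular clocks that start within $s$ of $\tau/2$, lifted so that $|x(0)-\tau/2|\le s$. The other clocks have total mass at most $2\varepsilon$.

Let $\ell_r^-$ and $\ell_r^+$ be the least and greatest lateness of the core travellers on leaving the gate at position $r\tau$. For $r=0$ and $r=-1$ use the initial values for $A$ and $B$ respectively. In round $r$ the core keepers have lateness in $[\ell_{r-1}^-,\ell_{r-1}^+]$, and the core travellers arrive with lateness in $[\ell_{r-2}^-,\ell_{r-2}^+]$. We prove inductively that all these values are within $2s$ of $rd-\tau/2$.

Measure time in round $r$ from $r\tau$. Up to errors $\eta$, a traveller arrives at a time equal to its old lateness and leaves at a time equal to its new lateness. A keeper of lateness $\ell$ reaches its reset position at time $\ell-W$ and leaves its window at time $\ell+d$.

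Once all core keepers have left the window, the gate is open by (12). So in every round

$$\ell_r^+\lesssim\max(\ell_{r-2}^+,\ \ell_{r-1}^++d),\qquad\ell_r^-\ge\ell_{r-2}^-.\tag{13}$$

In a good round the non-blocking keepers have mass at most $\mu+2\varepsilon$ between the times $\ell_{r-1}^+-W+\eta$ and $\ell_{r-1}^-+d-\eta$. By Lemma 4 and (11), the gate is shut between these times. The core travellers arrive after the first of them, because $W=10s$. So in a good round

$$\ell_r^-\gtrsim\ell_{r-1}^-+d.\tag{14}$$

A round that is not good loses at most $2d$ in the lower bound, by (13). Hence

$$-s-2Jd\ \lesssim\ \ell_r^\pm-(rd-\tau/2)\ \lesssim\ s.$$

Since $(2J+3)d\le s$, the induction continues through all $R'$ rounds.

*In a perfect round the gate opens sharply.* Let $\rho_r$ be the first time after $\ell_{r-1}^+-W+\eta$ at which the gate is not shut. Then

$$\ell_{r-1}^-+d\lesssim\rho_r\lesssim\ell_{r-1}^++d.\tag{15}$$

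After $\rho_r$, no core keeper becomes blocking again until its next circuit. Consider a time $t\ge\rho_r+2\delta$ at which some core keeper is still in the window, and let $q\ge1$ be the number of whole cells in $[\rho_r,t]$. If the blocking mass was below $w/2$ at the start of one of these cells, the gate is open at $t$ by (12). Otherwise (11) gives

$$\sigma(t)\ge q(w\delta/4-2\varepsilon)-2\varepsilon-2\Lambda\delta(q+2)\ge\delta,$$

by the choice of $w$ and $\varepsilon$. Thus the gate is open from time $\rho_r+2\delta$.

The gate is also open before the first core keeper reaches its reset position. Indeed, the signals in the first unit of the round precede the core's entry to the window, and limit the blocking mass to $w/2+2\varepsilon$. During a run of perfect rounds, each gate is therefore open except for the following three successive periods in each of its rounds:

1. an undetermined period from $\ell_{r-1}^--W-\eta$ to $\ell_{r-1}^+-W+\eta$;
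2. a shut period ending at $\rho_r$;
3. an undetermined period ending at $\rho_r+2\delta$.

*The core contracts.* In a perfect round $\ell_r^-\gtrsim\rho_r$ and $\ell_r^+\lesssim\max(\ell_{r-2}^+,\rho_r+2\delta)$. If the preceding round is also perfect, (14) gives $\ell_r^-\gtrsim\ell_{r-2}^-+2d$. Hence

$$\ell_r^+-\ell_r^-\lesssim\max(2\delta,\ \ell_{r-2}^+-\ell_{r-2}^--2d).$$

After at most $\tau/d$ rounds of the perfect run, therefore, and for the rest of that run, (13) and (14) give

$$\ell_r^+-\ell_r^-\lesssim2\delta,\qquad d\lesssim\ell_r^--\ell_{r-1}^-\lesssim d+2\delta.\tag{16}$$

*The other regular clocks are collected.* Say that a regular clock is *caught* if it is in its gate during period 2 or 3 of one of these remaining rounds. It then leaves with lateness in $[\rho_r,\rho_r+2\delta]$ modulo $2\tau$, up to the usual error. By (15) and (16), it is caught again on each later circuit of the run.

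A regular clock that is not caught is delayed by $\lesssim2\delta$ on each circuit. Choose its lift so that, on arrival at the gate at position $r\tau$ near the start of these rounds, its lateness exceeds $\ell_{r-1}^-$ by an amount between 0 and $3\tau$. By (16), this excess falls by between $d$ and $3d$ on each circuit. Within $3\tau/d+1$ circuits it lies in $[-3d,0]$, and then the clock arrives during a shut period.

By the choice of $R$, every regular clock is thus caught well before the run ends. By (15) and (16), after any subsequent even round of the run all regular clocks have lateness within $2d$ of one another, modulo $2\tau$. Since $2d<s$ and the irregular mass is at most $\varepsilon$, the system is in $\mathcal S$ as they pass position $\tau/2$. ∎

*Proof of Theorem 4.* Choose $d,\delta,\varepsilon,T$ by Lemma 6, and then choose $N$ and $K$ large enough for both Lemmas 5 and 6.

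Let $\nu^*$ attain the minimum in (2). For a subsidy just below the index of the gate of $A$, the optimal single-project policies have stationary active mass at most $1+w/4+w/4<w+\beta$. This is because the only active clock states are the gate of $A$ and the blocking states of $B$. The convex function in (2) is strictly increasing there, so $\nu^*$ is less than the index of the gate of $A$. Symmetrically, it exceeds the index of the gate of $B$.

For each project consider the amount by which its current action falls short of the maximum in (1), at subsidy $\nu^*$. In equilibrium the terms $Q^af$ average to zero. So $R_{\rm rel}-R_{\rm ind}$ is the expected sum of these non-negative shortfalls. By Lemma 3, the slow action at either gate has a strictly positive shortfall.

Suppose that $(R_{\rm rel}-R_{\rm ind})/n\to0$ along a subsequence. Every weak limit of the stationary laws along it is invariant under (6), and is carried by states in which all the mass at the gates receives the fast action. Under such a law the distribution of each clock type evolves with a fixed irreducible generator. It must therefore equal the stationary distribution of that generator, which is uniform over positions apart from a fraction of at most $1/K$ in the gate.

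Put $T_1=\max(T,3N)$. By the fluid approximation, the stationary system stays in $\mathcal E$ throughout $[0,T_1]$ with probability tending to 1. Note that $\mathcal E$ and $\mathcal S$ are disjoint.

Let $V_1$ and $V_2$ be the events that the stationary system is in $\mathcal S$ at some time in $[0,T_1]$ and in $[T_1,2T_1]$ respectively. For large $n$ in the subsequence, Lemma 5 gives

$$\Pr(V_2\setminus V_1)\ge\tfrac12e^{-c_1n}.$$

Lemma 6, applied at most $T_1+1$ times with the strong Markov property, gives

$$\Pr(V_1\setminus V_2)\le(T_1+1)e^{-(c_1+1)n}.$$

But $\Pr(V_1)=\Pr(V_2)$ by stationarity, so the two left sides are equal. This is a contradiction for large $n$. Theorem 4 follows, and with it Theorem 1. ∎

## 5. Conclusions

Indexability makes a project's demand for effort fall as the price rises, provided the price is held constant. Weber and Weiss used this to obtain uniqueness of the fluid equilibrium. Firmness requires demand to fall even when the price has been fluctuating, and this gives global stability. Like the index, it is a property of one project. Once it has been established for each type, nothing further has to be checked when the budget or the mixture changes.

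Theorem 1 shows that no weaker requirement on individual projects can serve for all mixtures, as long as it admits the simple projects. It does not say that firmness is necessary in one given population, and the three-state example of Section 2 shows that it is not. The clocks of Section 4 have very many states, and we have not estimated the size of the loss they cause. It would be of interest to know how small the accompanying projects can be.

The exponent in Theorem 2 is unlikely to be the best possible, and one would hope for a total loss of order $\sqrt n$. Discrete time, reducible projects and infinite state spaces are not covered by our results.
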